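\documentclass[a4paper, reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{mathtools, amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ini}{in}

\title{The cost of invariant constraints in semidefinite programming
  bounds for spherical codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{52C17, 90C22, 14P10}


\begin{document}

\begin{abstract}
  The \textit{$k$-point domain} is the set of Gram matrices of~$k$
  points of a spherical code. To exploit symmetry in sum-of-squares
  certificates on the three-point domain, Machado and Oliveira (2016)
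  replaced its defining inequalities by invariant ones. In this paper,
  we show that every such replacement loses certificates of invariant
  polynomials, and we find the exact order of the worst-case error in
  degree~$2d$. For three points it is~$d^{-2}$ for the description in
  current use and~$d^{-6}$ for the best invariant description, which we
  give explicitly. For four or more points the best order is~$d^{-2}$,
  and every invariant description loses finite convergence on an open
  set of invariant objective functions.
\end{abstract}

\maketitle


\section{Introduction}

A \emph{spherical code} with minimum angular distance~$\theta$ is a set
of unit vectors in~$\R^n$ whose pairwise inner products are at
most~$\cos\theta$; for~$\theta = \pi/3$ the largest size of such a code
is the kissing number. The semidefinite programming bound of Bachoc and
Vallentin~\cite{BV} for this size asks for a symmetric polynomial that
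is nonpositive on the set of inner products of three code points. In
computations, this condition is certified with sums of squares, and the
certificate depends on the inequalities chosen to describe the set.

Mittelmann and Vallentin~\cite{MV} used the obvious inequalities, which
the symmetric group permutes. Machado and Oliveira~\cite[Lemma~3.1]{MO}
passed to their elementary symmetric polynomials. These are invariant,
so the method of Gatermann and Parrilo~\cite{GP} applies to every
multiplier. Leijenhorst and de Laat~\cite[Appendix~A]{LL} gave
invariant descriptions for arbitrary finite groups, and Cohn, de Laat,
and Leijenhorst~\cite{CLL} used the description of~\cite{MO} in exact
optimality proofs. The analogous set for four points occurs in the work
of de Laat, Leijenhorst, and de Muinck Keizer~\cite{LLM} on the~$D_4$
root system.

Machado and Oliveira noticed that, at equal degree, most of their
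bounds were a little weaker than those of~\cite{MV}, and they
attributed this to the change of description. We ask what is lost in
the change, and whether other invariant inequalities would avoid the
loss.

The closest earlier result is due to Cimpri\v{c}, Kuhlmann, and
Scheiderer~\cite[\S5]{CKS}. They showed that, for the quadrant~$x$,
$y \geq 0$, the symmetric elements of the preordering are not finitely
generated over the symmetric sums of squares. Their set is unbounded
and their statement is qualitative. On the quantitative side,
Blomenhofer et al.~\cite{Bl} have announced that the worst-case error
of Putinar certificates of degree~$2d$ has order~$(\log d)^4/d^2$ in
general, and order~$d^{-4}$ when the gradients of the active
constraints are linearly independent. Independence fails for elementary
symmetric polynomials as soon as two of the original constraints vanish
together.

We show that passing to elementary symmetric polynomials costs at
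most~$O(d^{-2})$, with no logarithmic factor, and that the description
of~\cite{MO} does lose this much, because of antipodal pairs of
points. We then give five invariant inequalities of degree at most~3
for which the loss on invariant polynomials is~$O(d^{-6})$, and we
prove that no invariant description does better. For four or more
points no such improvement exists: every invariant description has a
loss of order at least~$d^{-2}$, even on an open set of nondegenerate
problems.


\section{Invariant descriptions}\label{sec:desc}

Let~$\bh = (h_1, \ldots, h_r)$ be a finite list of real polynomials and
set~$h_0 = 1$. We say that~$\bh$ \emph{describes} the set on which all
the~$h_j$ are nonnegative. Write~$M_d(\bh)$ for the set of
sums~$\sum_{j=0}^r \sigma_j h_j$ in which each~$\sigma_j$ is a sum of
squares and each term has degree at most~$2d$, and
let~$M(\bh) = \bigcup_d M_d(\bh)$. The \emph{error} of~$\bh$ on a
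polynomial~$f$ is
\[
\eps_d(f, \bh) = \inf\{\, \eps \geq 0 : f + \eps \in M_d(\bh)\,\}.
\]
If~$f \in M(\bh)$, then the error is zero for all large~$d$.

The list~$\bh$ is \emph{Archimedean} if~$N - \|x\|^2 \in M(\bh)$ for
some~$N$. In this case Putinar's theorem~\cite{Pu} says that~$M(\bh)$
contains every polynomial that is strictly positive on the set
described by~$\bh$. We also use the Markov--Luk\'acs
theorem~\cite[\S1.21]{Sz}, in the following form: a univariate
polynomial of degree less than~$2d$ that is nonnegative on~$[p, q]$
lies in~$M_d(x - p, q - x)$.

Fix~$c = \cos\theta \in (0, 1)$ and~$k \geq 3$. The \emph{$k$-point
domain}~$\Delta_k$ consists of all~$u = (u_{ij})_{1 \leq i < j \leq k}$
with~$u_{ij} \leq c$ for which the symmetric matrix~$\Gamma(u)$ with
unit diagonal and off-diagonal entries~$u_{ij}$ is positive
semidefinite. The symmetric group~$\Scal_k$ acts by permuting
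indices. An \emph{invariant description} of~$\Delta_k$ is a finite list
of invariant polynomials that describes it.

Let~$g(x) = (1 + x)(c - x)$. The \emph{standard description}~$\bg$
of~$\Delta_k$ consists of the polynomials~$g(u_{ij})$ and the principal
minors of~$\Gamma(u)$ of order at least~3. The \emph{symmetrized
description}~$\bs$ is obtained by replacing each orbit in~$\bg$ by the
elementary symmetric polynomials~$e_1$, $e_2$, \dots\ of its
members. It describes the same set, since real numbers are all
nonnegative if and only if their elementary symmetric functions
are. Any list~$\bh$ with~$\sum_{i<j} g(u_{ij}) \in M(\bh)$ is
Archimedean, as one sees by completing squares; in particular~$\bg$
and~$\bs$ are.

\begin{theorem}\label{thm:all}
Let~$k \geq 3$. Every~$f \in M(\bg)$
satisfies~$\eps_d(f, \bs) = O(d^{-2})$.
\end{theorem}

For~$k = 3$ we call the inner products~$u_1$, $u_2$, $u_3$ and write
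\[
D = \det\Gamma(u) = 1 + 2u_1u_2u_3 - u_1^2 - u_2^2 - u_3^2.
\]
Then~$\bs = (s_1, s_2, s_3, D)$,
with~$s_j = e_j(g(u_1), g(u_2), g(u_3))$, is the description
of~\cite{MO}; its degrees are~2, 4, 6, and~3. We propose instead to
symmetrize the linear constraints. Put~$x_i = (c - u_i)/2$ and
\[
\bt = (e_1(x), e_2(x), e_3(x), s_1, D).
\]
This list is Archimedean and its members are nonnegative
on~$\Delta_3$. To see that it describes~$\Delta_3$, use the identity
\begin{equation}\label{eq:det}
(1 - u_1^2)(1 - u_2^2) = D + (u_3 - u_1u_2)^2
\end{equation}
and its permutations. The first three constraints give~$u_i \leq c$
for all~$i$. If we had~$u_1 < -1$, say, then~\eqref{eq:det} would
force~$u_2$, $u_3 \leq -1$, and hence~$D < 0$.

\begin{theorem}\label{thm:three}
Let~$k = 3$.
\begin{enumerate}
\item[(i)] There is an invariant~$f \in M_3(\bg)$
  with~$\eps_d(f, \bs) = \Omega(d^{-2})$.

\item[(ii)] Every invariant~$f \in M(\bg)$
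  satisfies~$\eps_d(f, \bt) = O(d^{-6})$.

\item[(iii)] For every invariant description~$\bh$ of~$\Delta_3$ there
  is an invariant~$f \in M_3(\bg)$
  with~$\eps_d(f, \bh) = \Omega(d^{-6})$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:four}
Let~$k \geq 4$, let~$N \geq 4 \cdot k!$, and let~$\bh$ be an invariant
description of~$\Delta_k$. In the space of invariant polynomials of
degree at most~$N$ there is a nonempty open set whose members~$f$
satisfy
\[
f - f_{\min} \in M(\bg)\qquad\text{and}\qquad
\eps_d(f - f_{\min}, \bh) = \Omega(d^{-2}),
\]
where~$f_{\min}$ is the minimum of~$f$ on~$\Delta_k$.
\end{theorem}

The implied constants may depend on everything except~$d$, and the
lower bounds hold for all large~$d$. In particular, the polynomials in
the lower bounds have no exact certificate of any degree in the
invariant description. Since products of invariant polynomials are
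invariant, Theorem~\ref{thm:three}(iii) and Theorem~\ref{thm:four}
remain true if certificates may use products of constraints. The upper
bounds are proved in~\S\ref{sec:upper} and~\S\ref{sec:proof}, and the
lower bounds in~\S\ref{sec:lower}.


\section{Recovering certificates}\label{sec:upper}

Both upper bounds come from statements about the
ring~$\R[x_1, \ldots, x_m]$ and the list
\[
\be = (e_1, \ldots, e_m, 1 \pm x_1, \ldots, 1 \pm x_m),
\]
which describes~$[0,1]^m$. It is Archimedean, as is any list containing
the linear constraints of a box, by the Markov--Luk\'acs theorem.

We localize with the Fej\'er kernel. For~$0 < a \leq 1$, let~$n$ be the
least even integer with~$n \geq a^{-1/2}$, let~$T_n$ be the Chebyshev
polynomial of degree~$n$, and put
\[
K_a(x) = \frac{1 - T_n(1 - x)}{n^2 x}.
\]
This is a polynomial of degree~$O(a^{-1/2})$ with~$K_a(0) = 1$, and for
an absolute constant~$C$ we have
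\begin{align}
0 \leq K_a(x) &\leq \min\{1, 2a/x\}
  &&\text{for~$0 < x \leq 2$},\label{eq:K1}\\
(1 - K_a(x))/x &\geq 0&&\text{for all real~$x$},\label{eq:K2}\\
|1 - K_a(x)| &\leq C|x|/a
  &&\text{for complex~$|x| \leq a$ and for~$x \in [0, 2]$}.\label{eq:K3}
\end{align}
Indeed,~\eqref{eq:K1} holds because~$|T_n| \leq 1$
and~$|T_n'| \leq n^2$ on~$[-1, 1]$. For~\eqref{eq:K2}, note
that~$K_a \leq 0$ on~$[2, \infty)$ since~$n$ is even, and
that~$K_a \geq 1$ on~$(-\infty, 0]$ since~$T_n$ is convex
on~$[1, \infty)$. Finally,~\eqref{eq:K3} follows
from~$0 \leq T_n^{(j)}(1) \leq n^{2j}$ and~$n^2 \leq 9/a$
when~$|x| \leq a$, and from~\eqref{eq:K1} otherwise.

By~\eqref{eq:K2}, the
polynomial~$R_a(x) = \bigl(1 - K_{a/8}((x + 2a)/2)\bigr)/(x + 2a)$ is
nonnegative on~$\R$, and hence a sum of squares. By~\eqref{eq:K1},
\begin{equation}\label{eq:recip}
1/2 \leq (x + 2a) R_a(x) \leq 1\qquad\text{for~$x \in [-a, 1]$}.
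\end{equation}

\begin{theorem}\label{thm:linear}
There is a constant~$C$, depending only on~$m$, such
that~$x_i + a \in M_d(\be)$ whenever~$0 < a \leq 1$
and~$d \geq C a^{-1/2}$.
\end{theorem}

\begin{proof}
Take new variables~$v_1$, \dots,~$v_m$, $w_1$, \dots,~$w_m$ and
let~$E_r$ be the coefficient of~$z^r$ in~$\prod_j (v_j + w_j z)$.
Consider the Archimedean list formed by~$E_1$, \dots,~$E_m$ and
\begin{equation}\label{eq:aux}
v_j,\qquad v_j + w_j - 1/2,\qquad 5 - v_j^2 - w_j^2
\qquad (j = 1, \ldots, m).
\end{equation}
On the set it describes,~$\prod_j (v_j + w_j z)$ has nonnegative
coefficients and is nonzero at~$z = 1$, so it has no positive root.
Hence~$w_i \geq 0$ on this set, for otherwise~$-v_i/w_i$ would be such
a root. Putinar's theorem gives a certificate for~$w_i + 1/32$, which
we fix.

Substitute~$v_j = 2aR_a(x_j)$ and~$w_j = x_jR_a(x_j)$. Then~$E_r$
becomes~$(2a)^{m-r} e_r \prod_j R_a(x_j)$, which is~$e_r$ times a sum
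of squares. By~\eqref{eq:recip}, the polynomials~\eqref{eq:aux} become
univariate polynomials that are nonnegative on~$[-a, 1]$. The
polynomial
\[
(x + a/2) - 4a(xR_a(x) + 1/32)
\]
is also nonnegative on~$[-a, 1]$: for~$x \leq 0$ we
have~$4aR_a(x) \geq 1$, and for~$x \geq 0$ it is at
least~$(x^2 - 13ax/8 + 3a^2/4)/(x + 2a) > 0$.

The Markov--Luk\'acs theorem now shows that~$x_i + a/2$ is a
combination of~$1$, the~$e_r$, the~$1 - x_j$, and the~$x_j + a$, with
sum-of-squares multipliers of degree~$O(a^{-1/2})$. Apply this
with~$a = 1$, $1/2$, $1/4$,~\dots. The degrees add up as a geometric
series, so~$x_i + 2^{-l}$ has a certificate of degree~$O(2^{l/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let~$g_1$, \dots,~$g_m$ be an orbit in~$\bg$ and choose~$N$ such
that~$N \pm g_i \in M(\bs)$. Substituting~$x_i = g_i/N$ in
Theorem~\ref{thm:linear} gives~$\eps_d(g_i, \bs) = O(d^{-2})$.
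If~$\sigma$ is a sum of squares, choose~$N'$
with~$N' - \sigma \in M(\bs)$. Then
\begin{equation}\label{eq:mult}
\sigma g_i + \eps N' = \sigma(g_i + \eps) + \eps(N' - \sigma)
\end{equation}
shows that~$\eps_d(\sigma g_i, \bs) = O(d^{-2})$ as well.
\end{proof}

This argument uses nothing about~$\Delta_k$: it works for any
constraints whose symmetrization is Archimedean. The error is much
smaller when the multipliers are permuted along with the variables.

\begin{theorem}\label{thm:equiv}
Let~$\sigma_1$, \dots,~$\sigma_m \in \R[x_1, \ldots, x_m]$ be sums of
squares such that exchanging~$x_i$ and~$x_j$ takes~$\sigma_i$
to~$\sigma_j$, for all~$i \neq j$. Then
\[
\eps_d(x_1\sigma_1 + \cdots + x_m\sigma_m, \be) = O(d^{-6}).
\]
\end{theorem}

We postpone the proof to the next section and apply the theorem first.

\begin{proof}[Proof of Theorem~\ref{thm:three}(ii)]
Averaging a certificate over~$\Scal_3$, we may write
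$f = \sigma_0 + \sigma D + \sum_i \sigma_i g(u_i)$, where
transpositions permute~$\sigma_1$, $\sigma_2$, $\sigma_3$ as in
Theorem~\ref{thm:equiv}. We have
\[
(1 + c) \sum_i \sigma_i g(u_i) = 2\sum_i x_i (1 + u_i)^2 \sigma_i
+ 4 \sum_i (1 + u_i) x_i^2 \sigma_i.
\]
Since~$1 \pm x_i \in M(\bt)$ by Putinar's theorem,
Theorem~\ref{thm:equiv} shows that the first sum on the right has
error~$O(d^{-6})$. For the second sum it suffices, as
in~\eqref{eq:mult}, to show that~$\eps_d(1 + u_1, \bt)$ decays
exponentially.

Let~$W = (1 - u_1)(2 - u_2^2 - u_3^2)$. By~\eqref{eq:det} we
have~$(1 + u_1)W \in M(\bt)$. Moreover~$W > 0$ on~$\Delta_3$,
since~$u_2 = u_3 = -1$ would give~$D = -(1 - u_1)^2 < 0$. So there
are~$0 < p < q$ with~$W - p$, $q - W \in M(\bt)$. Let~$\rho_n$ be the
Taylor polynomial of degree~$n$ of~$x^{-1/2}$ at~$q$. The
maximum~$\eta$ of~$|1 - x\rho_n(x)^2|$ on~$[p, q]$ is exponentially
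small in~$n$. With~$\delta = 1 - W\rho_n(W)^2$, the Markov--Luk\'acs
theorem gives~$\eta^2 - \delta^2 \in M_{O(n)}(\bt)$. Now
\begin{multline*}
1 + u_1 + \frac{5\eta}{2} = (1 + u_1)W\rho_n(W)^2
+ \frac{(\eta(1 + u_1) + \delta)^2}{2\eta}\\
+ \frac{\eta^2 - \delta^2}{2\eta}
+ \frac{\eta}{2}\bigl(4 - (1 + u_1)^2\bigr),
\end{multline*}
and~$4 - (1 + u_1)^2 \in M(\bt)$ by Putinar's theorem. Hence the
left-hand side lies in~$M_{O(n)}(\bt)$.
\end{proof}


\section{A proof of Theorem~\ref{thm:equiv}}\label{sec:proof}

Let~$b > 0$ be small. All polynomials in this section have
degree~$O(b^{-1/2})$, and we write~$p \preceq q$
if~$q - p \in M_d(\be)$ with~$d = O(b^{-1/2})$. Our goal is
\begin{equation}\label{eq:goal}
\textstyle\sum_i x_i\sigma_i \succeq -Cb^3,
\end{equation}
which gives the theorem on taking~$b$ of order~$d^{-2}$.

The idea is to split the cube according to the set~$I$ of coordinates
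that are much smaller than~$b$. On each piece, two consecutive
elementary symmetric polynomials
certify~$\sum_{i \in I} (x_i - x_i^2/b) \geq 0$ approximately, and
the~$\sigma_i$ with~$i \in I$ nearly agree. The spare terms~$x_i^2/b$
pay for the errors.

We use two constants~$0 < \lambda \leq \kappa \leq 1/2$, independent
of~$b$. First~$\kappa$ is taken small enough, then~$\lambda$ is taken
small enough in terms of~$\kappa$, and we assume~$b \leq \kappa$. The
degrees may depend on both. Constants called~$C$ depend only on~$m$ and
the~$\sigma_i$; those called~$C_\kappa$ may also depend on~$\kappa$,
but not on~$\lambda$. Let~$\Lambda = [-\lambda b, 1]$. For a univariate
polynomial~$\phi$ we write~$\phi_i = \phi(x_i)$
and~$\phi_I = \prod_{i \in I} \phi_i$. A product of univariate
polynomials in~$x_1$, \dots,~$x_m$ is called \emph{split}.

An inequality~$p \preceq q$ may be multiplied by a sum of squares. We
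also have the following rules.
\begin{enumerate}
\item[(a)] If~$\phi \geq 0$ on~$\Lambda$, then~$\phi_i \succeq 0$.

\item[(b)] If~$S \preceq T$ and~$S' \preceq T'$, where~$S$ and~$T'$ are
  sums of squares, then~$SS' \preceq TT'$.

\item[(c)] If~$A$ and~$B$ are split and~$|A| \leq |B|$ on~$\Lambda^m$,
  then~$A^2 \preceq B^2$.

\item[(d)] For all~$A$ and~$B$ we
  have~$\pm 2AB \preceq \kappa A^2 + B^2/\kappa$.
\end{enumerate}
Rule~(a) follows from Theorem~\ref{thm:linear} and the Markov--Luk\'acs
theorem, and~(b) from~$TT' - SS' = T'(T - S) + S(T' - S')$. For~(c),
suppose~$A \neq 0$ and let~$c_j$ be the supremum on~$\Lambda$ of the
absolute value of the ratio between the factors of~$A$ and~$B$ in the
variable~$x_j$. Then~$\prod_j c_j \leq 1$, and we apply~(a) to each
variable and multiply using~(b). In~(d) the difference is a square.

\subsection*{Weights}
Let~$\nu = bR_{b/2}$ and~$\mu = x\nu^2/b$. By~\eqref{eq:recip},
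on~$\Lambda$ the polynomial~$\nu$ lies between two positive absolute
constants times~$(1 + |x|/b)^{-1}$. In particular~$\nu$,
$|\mu| \leq C$ and~$|x\nu|$, $|x\mu| \leq Cb$ there. Errors will be
measured against
\[
U = b^2 + \sum_{j=1}^m \mu_j^2\sigma_j.
\]

Write~$\sigma_l = \sum_t q_t^2$. Exchanging~$x_l$ and~$x_j$ gives
\begin{equation}\label{eq:swap}
\sigma_j = \sum_t \tilde q_t^{\,2},\qquad\text{where}\quad
q_t - \tilde q_t = (x_l - x_j) q_t'
\end{equation}
for polynomials~$q'_t$ that do not depend on~$b$. Since~$\be$ is
Archimedean,~$(q_t')^2 \preceq C$, and
so~$\sigma_l \preceq 2\sigma_j + C(x_j^2 + x_l^2)$. Multiplying
by~$\mu_j^2\nu_l^2$ and using~(c), we get
\begin{equation}\label{eq:weight}
\mu_j^2\nu_l^2\sigma_l \preceq CU\qquad\text{for all~$j$ and~$l$}.
\end{equation}

\subsection*{Cutoff polynomials}
Let~$y = K_{b/\kappa}^5$ and define
\begin{gather*}
\alpha = (1 - y)^3,\qquad P = \alpha/x,\qquad
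Q = 1 - (1 - yK_{\kappa b}^5)^2,\\
\chi = \alpha + Q^2,\qquad \psi = x\Bigl(1 - \frac{x}{2b}\Bigr)^2Q^2.
\end{gather*}
By~\eqref{eq:K2},~$P$ is nonnegative on~$\R$, so it is a sum of
squares. By~\eqref{eq:K1} and~\eqref{eq:K3}, on~$\Lambda$ we have
\begin{equation}\label{eq:cut}
\begin{aligned}
|\alpha| &\leq C\min\{1, x^2/b^2\},& |bP| &\leq C\kappa,\\
|Q| &\leq C\min\{1, \kappa b/|x|\}^5,& |1 - Q| &\leq C_\kappa x^2/b^2.
\end{aligned}
\end{equation}
As~$\min\{1, \kappa b/|x|\} \leq C\nu$, it follows that on~$\Lambda$
\begin{equation}\label{eq:Q}
\begin{aligned}
|x/b|^r|Q| &\leq C\kappa^r\nu&&\text{for~$r = 0$, 1, 2, 3},\\
|x/b|^r|Q| &\leq C\kappa^{r-1}|\mu|\nu&&\text{for~$r = 1$, 2, 3}.
\end{aligned}
\end{equation}

We need two more facts. The first is that on~$\Lambda$
\begin{equation}\label{eq:slack}
x - \psi \geq \tfrac12\min\{x^2/b, b\} \geq b\mu^2/C_0,
\end{equation}
with~$C_0$ an absolute constant. The second inequality follows from the
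bound on~$\nu$. For the first, if~$0 \leq x \leq b$,
then~$0 \leq Q \leq 1$ and~$x - \psi \geq 3x^2/(4b)$. If~$x \geq b$,
then~$|(1 - x/(2b))Q| \leq C\kappa \leq 1/2$, so~$\psi \leq x/4$.
If~$-\lambda b \leq x \leq 0$, then~\eqref{eq:cut}
gives~$(1 - x/(2b))^2Q^2 \geq 1 + |x|/(2b)$ for small~$\lambda$,
so~$x - \psi \geq x^2/(2b)$.

The second fact is that, with~$Z = xK_{b/\kappa}^2/b$, there is a
polynomial~$\zeta$ such that~$1 - \chi = Z^2\zeta$ and, on~$\Lambda$,
\begin{equation}\label{eq:part}
|Z| \leq C_\kappa|\mu|,\qquad 0 \leq \zeta \leq C_\kappa,\qquad
0 \leq \chi \leq 1.
\end{equation}
Indeed,~$1 - \chi$ is divisible by the coprime polynomials~$x^2$
and~$y$, so~$\zeta$ is a polynomial. The bound on~$Z$ holds
because~$|K_{b/\kappa}| \leq C_\kappa\nu$. On~$[0, 1]$ we
have~$\alpha \geq 0$ and
\[
Q^2 \leq Q \leq 1 - (1 - y)^2 \leq 1 - \alpha.
\]
On~$[-\lambda b, 0]$ we have~$\alpha \leq 0$ and~$Q \leq 1$, and these
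are close to~0 and~1 when~$\lambda$ is small. So~$0 \leq \chi \leq 1$
and~$\zeta \geq 0$ on~$\Lambda$. Where~$K_{b/\kappa} \geq 1/2$, the
upper bound on~$\zeta$ follows from~$|1 - \chi| \leq C_\kappa x^2/b^2$.
Elsewhere~$|x| \geq b/C$ by~\eqref{eq:K3}, and it follows
from~$|1 - \chi| \leq C|y|$.

\subsection*{The certificate}
For each nonempty~$I \subseteq \{1, \ldots, m\}$ choose~$l \in I$,
let~$I^c$ be the complement of~$I$, and put~$r = |I^c|$
and~$X = \sum_{i \in I} x_i$. With~$e_{m+1} = 0$, define
\[
H_I = \sigma_l P_{I^c} Q_I^2 \Bigl(\Bigl(1 - \frac{X}{2b}\Bigr)^2
e_{r+1} + \frac{2}{b}e_{r+2}\Bigr).
\]
Clearly~$H_I \succeq 0$. The monomials of~$e_{r+1}$ and~$e_{r+2}$ that
are divisible by~$\prod_{j \notin I} x_j$ contribute to the outer
parenthesis this product times
\[
\Bigl(1 - \frac{X}{2b}\Bigr)^2X + \frac{X^2 - \sum_{i \in I} x_i^2}{b}
= \sum_{i \in I} x_i\Bigl(1 - \frac{x_i}{2b}\Bigr)^2
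+ \frac{X^3 - \sum_{i \in I} x_i^3}{4b^2}.
\]
Every other monomial omits a variable indexed by~$I^c$ and contains at
least two indexed by~$I$. Therefore~$H_I$ equals
\begin{equation}\label{eq:main}
\sum_{i \in I} \psi_i Q_{I \setminus \{i\}}^2 \alpha_{I^c} \sigma_l
\end{equation}
plus a linear combination, with coefficients depending only on~$m$
and~$I$, of terms
\begin{equation}\label{eq:error}
b\,\sigma_l Q_I^2\, \alpha_{I^c \setminus J}\, (bP)_J
\prod_{i \in I} (x_i/b)^{\gamma_i}.
\end{equation}
Here~$J \subseteq I^c$, each~$\gamma_i$ is at most~3, and the
sum~$|\gamma|$ of the~$\gamma_i$ is at least~2. Moreover,
$|\gamma| \geq 3$ or~$J \neq \emptyset$.

Choose~$i$ with~$\gamma_i \geq 1$ and write~\eqref{eq:error}
as~$bAB\sigma_l$, with~$A = (x_i/b)Q_I$. The split polynomial~$B$ still
has a factor~$x_j/b$ with~$j \in I$. By~\eqref{eq:cut}
and~\eqref{eq:Q}, on~$\Lambda^m$ we have
\[
|A| \leq C|\mu_i|\nu_l\qquad\text{and}\qquad
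|B| \leq C\kappa^{|\gamma| - 2 + |J|}|\mu_j|\nu_l
\leq C\kappa|\mu_j|\nu_l.
\]
By~(c), (d), and~\eqref{eq:weight}, the term~\eqref{eq:error} lies
between~$-C\kappa bU$ and~$C\kappa bU$ in the order~$\preceq$.

Next we replace~$\sigma_l$ by~$\sigma_i$ in the $i$th term
of~\eqref{eq:main}. Let~$A = (x_i/b)Q_I$ and
now~$B = (1 - x_i/(2b))^2Q_I\alpha_{I^c}$. By~\eqref{eq:swap}
with~$j = i$, the difference between the two terms is
\[
bAB(\sigma_l - \sigma_i)
= b\sum_t A(q_t + \tilde q_t) \cdot B(x_l - x_i)q_t'.
\]
On~$\Lambda^m$, the function~$|A|$ is bounded both by~$C|\mu_i|\nu_l$
and by~$C|\mu_i|\nu_i$, while~$|Bx_l|$, $|Bx_i| \leq C\kappa b$
by~\eqref{eq:Q}. So~(b), (c), and~\eqref{eq:weight} give
\[
\sum_t A^2(q_t + \tilde q_t)^2 \preceq CU\qquad\text{and}\qquad
\sum_t \bigl(B(x_l - x_i)q_t'\bigr)^2 \preceq C\kappa^2b^2
\preceq C\kappa^2U.
\]
By~(d), the difference also lies between~$-C\kappa bU$
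and~$C\kappa bU$. Summing the inequalities~$H_I \succeq 0$ over all~$I$
and recalling that~$\chi = \alpha + Q^2$, we obtain
\begin{equation}\label{eq:first}
\sum_{i=1}^m \psi_i\sigma_i \prod_{j \neq i} \chi_j
\succeq -C\kappa bU.
\end{equation}

\subsection*{Removing the cutoffs}
Write~$\psi = bK_{\kappa b}^2\xi$, where
\[
\xi = \frac{x}{b}\Bigl(1 - \frac{x}{2b}\Bigr)^2(Q/K_{\kappa b})^2.
\]
The quotient~$Q/K_{\kappa b}$ is a polynomial bounded in absolute value
by~$C\min\{1, \kappa b/|x|\}^4$ on~$\Lambda$,
so~$-C\lambda \leq \xi \leq C$ there. By telescoping,
$\psi_i\sigma_i(1 - \prod_{j \neq i}\chi_j)$ is the sum over~$j \neq i$
of the terms
\[
bS\,\xi_i\zeta_j\chi_J,\qquad\text{where }
S = Z_j^2K_{\kappa b}(x_i)^2\sigma_i\text{ and }
J = \{1, \ldots, j - 1\} \setminus \{i\}.
\]
Here~$S$ is a sum of squares, and~$S \preceq C_\kappa U$ by~(c),
\eqref{eq:weight}, and~\eqref{eq:part}. Set~$\eta = \kappa/C_\kappa$
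for this last constant.

If~$\lambda$ is small enough, then~$z_1 \cdots z_{|J|+2} + \eta$ is
positive on the box
\[
[-C\lambda, C] \times [0, C_\kappa] \times [0, 1]^{|J|},
\]
whose sides contain the values of~$\xi$, $\zeta$, and~$\chi$
on~$\Lambda$. Putinar's theorem gives a certificate for this in terms
of the linear constraints of the box, independent of~$b$. Substituting
the factors of~$\xi_i\zeta_j\chi_J$ for the variables and using~(a), we
get~$\xi_i\zeta_j\chi_J \succeq -\eta$. So each term
is~$\succeq -\eta bS \succeq -\kappa bU$. With~\eqref{eq:first} this
yields
\[
\sum_{i=1}^m \psi_i\sigma_i \succeq -C_1\kappa bU,
\]
where~$C_1$ does not depend on~$\kappa$, $\lambda$, or~$b$.

Finally,~\eqref{eq:slack} and~(a)
give~$\sum_i (x_i - \psi_i)\sigma_i \succeq b(U - b^2)/C_0$.
If~$\kappa \leq 1/(C_0C_1)$, then adding the two inequalities
gives~$\sum_i x_i\sigma_i \succeq -b^3/C_0$, which
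is~\eqref{eq:goal}.\qed


\section{Lower bounds}\label{sec:lower}

For a nonzero polynomial or power series~$p$, let~$\ini(p)$ be its
nonzero homogeneous part of least degree; this degree is the
\emph{order} of~$p$. Comparing such parts is a classical way to rule
out exact certificates (see Scheiderer~\cite{Sc}). The next lemma makes
the comparison quantitative. The idea of controlling the multipliers by
polynomial growth estimates is due to Stengle~\cite{St}; see also Baldi
and Slot~\cite{BS}.

\begin{lemma}\label{lem:local}
Let~$\Phi$ be a polynomial map defined on~$\R^m$ that sends some
cube~$[0, \rho]^m$, with~$\rho > 0$, into the set described by~$\bh$.
Suppose that~$f \circ \Phi$ has order~$w$ and
that~$\liminf_{d \to \infty} d^{2w}\eps_d(f, \bh) = 0$. Then
\[
\ini(f \circ \Phi) = \sum_j \tau_j \ini(h_j \circ \Phi),
\]
where the sum runs over those~$j \geq 0$ for which~$h_j \circ \Phi$ has
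order~$w_j \leq w$ with~$w - w_j$ even, and~$\tau_j$ is a form of
degree~$w - w_j$ that is nonnegative on~$\R^m$.
\end{lemma}

\begin{proof}
Compose with~$\Phi$, rescale so that~$\rho = 1$, and discard the~$h_j$
that become zero. For infinitely many~$d$ we then have
\[
f + o(d^{-2w}) = \sum_j \sigma_{j,d}h_j,
\]
where the~$\sigma_{j,d}$ are sums of squares of degree~$O(d)$. All
terms are nonnegative on~$[0, 1]^m$, so each of them is at
most~$Cd^{-2w}\prod_i (1 + d^2z_i)^w$ there. By~\eqref{eq:K1}, the
polynomial~$d^{2w}\sigma_{j,d}h_j\prod_i K_{1/d^2}(z_i)^w$, which has
degree~$O(d)$, is bounded on~$[0, 1]^m$ uniformly in~$d$.

By Bernstein's ellipse inequality, a complex polynomial of degree~$n$
that is bounded by~1 on~$[0, 1]$ is bounded by~$\exp(Cn|z|^{1/2})$ at
every complex~$z$ with~$|z| \leq 1$. Apply this to one variable at a
time, and use~\eqref{eq:K3} to divide by the kernels. We find
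that~$d^{2w}(\sigma_{j,d}h_j)(z/d^2)$ is uniformly bounded on a fixed
complex ball around the origin.

This function is the product of
\[
\tau_{j,d}(z) = d^{2(w - w_j)}\sigma_{j,d}(z/d^2)\qquad\text{and}\qquad
h_{j,d}(z) = d^{2w_j}h_j(z/d^2),
\]
and~$h_{j,d} \to \ini(h_j)$ locally uniformly. Choose~$v$ in the
interior of the ball with~$\ini(h_j)(v) \neq 0$. By homogeneity,
$|h_{j,d}(z + \omega v)|$ is bounded away from zero for~$|\omega| = 1$,
small~$z$, and large~$d$. The maximum principle in~$\omega$ shows that
the~$\tau_{j,d}$ are uniformly bounded near the origin.

By Montel's theorem, along a subsequence they converge near the origin
to analytic functions~$\bar\tau_j$. These are nonnegative at real
points, and~$\ini(f) = \sum_j \bar\tau_j\ini(h_j)$.
If~$\bar\tau_j \neq 0$, then~$\ini(\bar\tau_j)$ is nonnegative
on~$\R^m$ and so has even degree. The
products~$\ini(\bar\tau_j)\ini(h_j)$ are nonnegative on the positive
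orthant, so those of least degree cannot cancel. Their degree is
therefore~$w$ and their sum is~$\ini(f)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}(i)]
Take~$f = \sum_i g(u_i)(1 + u_i)^2(c + u_i)^2$ and
\[
\Phi(z_1, z_2) = \bigl(z_1 - 1,\ c - z_2,\ (z_1 - 1)(c - z_2)\bigr).
\]
The point~$\Phi(0) = (-1, c, -c)$ comes from an antipodal pair and a
third point at angle~$\theta$ from one of the two. By~\eqref{eq:det},
$\Phi$ sends a small square~$[0, \rho]^2$ into~$\Delta_3$.

After composition with~$\Phi$, the polynomials~$s_1$ and~$s_3$ have
orders~0 and~2. Up to positive factors, the lowest parts of~$s_2$, $D$,
and~$f$ are~$z_1 + z_2$, $z_1$, and~$z_2$. Since~$z_2$ is not a
nonnegative combination of~$z_1 + z_2$ and~$z_1$, the claim follows
from Lemma~\ref{lem:local} with~$w = 1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}(iii)]
Use~$x_1$, $x_2$, and~$e_1 = x_1 + x_2 + x_3$ as coordinates. For each
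nonzero~$h_j$, let~$H_j(x_1, x_2; e_1)$ be its part of least degree
in~$x_1$, $x_2$. It is symmetric in~$x_1$, $x_2$ because~$h_j$ is
invariant. Choose~$a > 0$ so small that~$\Gamma(u)$ is positive
definite at~$x = (0, 0, a)$, avoiding the finitely many values for
which some~$H_j(x_1, x_2; a)$ is the zero form.

Put~$z = e_1 - a$ and let~$\Phi$ send~$(x_1, x_2, z)$ to the
corresponding point~$u$. It maps a small cube~$[0, \rho]^3$
into~$\Delta_3$, and~$\ini(h_j \circ \Phi) = H_j(x_1, x_2; a)$ does not
involve~$z$. Define
\[
f = \sum_{i=1}^3 g(u_i)q_i^2,\qquad\text{where }
q_1 = x_2x_3 + (x_2 + x_3)z
\]
and~$q_2$, $q_3$ are obtained by permuting indices. Then~$f$ is
invariant and lies in~$M_3(\bg)$. The lowest parts of~$q_1$ and~$q_2$
are~$a(x_2 + z)$ and~$a(x_1 + z)$, while~$q_3$ has order~2. Hence, up
to a positive factor,
\[
\ini(f \circ \Phi) = x_1(x_2 + z)^2 + x_2(x_1 + z)^2.
\]

If the claim failed, Lemma~\ref{lem:local} with~$w = 3$ would express
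this form through the~$H_j$ of degrees~1 and~3. A symmetric linear form
is a multiple of~$x_1 + x_2$, so we would have
\[
x_1(x_2 + z)^2 + x_2(x_1 + z)^2
= (x_1 + x_2)\tau(x_1, x_2, z) + H(x_1, x_2)
\]
for some forms~$\tau$ and~$H$. For~$x_2 = -x_1$ the left-hand side
is~$-4x_1^2z$ and the right-hand side does not depend on~$z$, a
contradiction.
\end{proof}

For three points, the transposition that exchanges two facets~$u_i = c$
and~$u_j = c$ fixes their intersection pointwise. For four or more
points the corresponding transposition moves the intersection within
itself, and this produces an obstruction of first order.

We use the following theorem of Marshall~\cite[Theorem~9.5.3]{Ma}, with
its hypotheses in the form given by Nie~\cite{Ni}. Suppose~$\bg$ is
Archimedean and that, at every global minimizer of~$f$ on the set it
describes, the gradients of the active constraints are linearly
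independent, their Lagrange multipliers are positive, and the Hessian
of the Lagrangian is positive definite on the space orthogonal to these
gradients. Then~$f - f_{\min} \in M(\bg)$.

\begin{proof}[Proof of Theorem~\ref{thm:four}]
Use the coordinates~$y_1 = c - u_{12}$, $y_2 = c - u_{13}$, and the
vector~$z$ of the remaining inner products. Let~$V$ be the open set of
all~$z$ that have distinct entries less than~$c$ and make~$\Gamma$
positive definite at~$(0, 0, z)$. It is nonempty, since~$\Gamma$ is
positive definite when all inner products equal~$c$. Near~$(0, 0, z)$
with~$z \in V$, the set~$\Delta_k$ is given by~$y_1$, $y_2 \geq 0$.

The transposition~$\pi = (2\,3)$ exchanges~$y_1$ and~$y_2$ and permutes
the entries of~$z$. So each~$h_j$ has an expansion
\[
h_j = H_j(z) + A_j(z)y_1 + A_j(\pi z)y_2
+ \text{terms of higher degree in~$y$}.
\]
Choose a closed ball~$V_0 \subseteq V$, with center~$z_0$, on which
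none of the nonzero polynomials among the~$H_j$, $A_j$,
and~$A_j \circ \pi$ vanishes. For~$z \in V_0$
let~$\Phi_z(y) = (y_1, y_2, z)$. If~$h_j \circ \Phi_z$ has order~1,
then~$H_j = 0$ and~$A_j \neq 0$. As~$h_j \geq 0$ on~$\Delta_k$,
both~$A_j$ and~$A_j \circ \pi$ are then positive on~$V_0$. By
compactness there is~$\beta > 0$ such that
\begin{equation}\label{eq:cone}
A_j(\pi z) \geq 2\beta A_j(z) > 0\qquad
\text{for all such~$j$ and all~$z \in V_0$}.
\end{equation}

A permutation fixing~$p = (0, 0, z_0)$ fixes every pair~$\{i, 4\}$,
because the corresponding inner product occurs only once in~$p$. So~$p$
has trivial stabilizer. Let~$q(u) = \prod_{\gamma \neq 1}
\|u - \gamma p\|^2$, with~$\gamma$ ranging over~$\Scal_k$, and
let~$f_0$ be the sum of the images under~$\Scal_k$ of
\[
q^2 \cdot (y_1 + \beta y_2 + \|z - z_0\|^2).
\]
Then~$f_0$ is invariant, has degree less than~$4 \cdot k!$, is
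nonnegative on~$\Delta_k$, and vanishes there exactly on the orbit
of~$p$. All summands but the displayed one vanish to order at least~4
at~$p$. Hence, for~$f = f_0$ and a small
neighborhood~$B = [0, \rho]^2 \times \{\|z - z_0\| \leq \rho\}$ of~$p$
in~$\Delta_k$, contained in~$\R^2 \times V_0$, we have
\begin{equation}\label{eq:open}
0 < \frac{\partial f}{\partial y_2}
< 2\beta\frac{\partial f}{\partial y_1}\quad\text{and}\quad
\nabla_z^2 f\text{ is positive definite}\qquad\text{on~$B$}.
\end{equation}

Let~$f$ be any invariant polynomial of degree at most~$N$ close enough
to~$f_0$. Then~\eqref{eq:open} still holds, and by compactness every
minimizer of~$f$ on~$\Delta_k$ has an image under~$\Scal_k$ in the
interior of~$B$ relative to~$\Delta_k$. By~\eqref{eq:open} this image
has the form~$(0, 0, z)$. The active constraints there are~$g(u_{12})$
and~$g(u_{13})$, and~\eqref{eq:open} gives the hypotheses of Marshall's
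theorem. So~$f - f_{\min} \in M(\bg)$.

On the other hand, the lowest part of~$(f - f_{\min}) \circ \Phi_z$
is~$a_1y_1 + a_2y_2$ with~$0 < a_2 < 2\beta a_1$. By~\eqref{eq:cone} it
is not a nonnegative combination of the linear forms among
the~$\ini(h_j \circ \Phi_z)$. Lemma~\ref{lem:local} with~$w = 1$
finishes the proof.
\end{proof}


\section{Consequences for the semidefinite programming bound}

Fix a dimension~$n \geq 3$. In the formulation of~\cite[\S2]{MO}, the
bound of Bachoc and Vallentin has three variables. The first is a
nonnegative combination~$G$ of the Gegenbauer polynomials~$P_1^n$,
\dots,~$P_d^n$. The second is a positive semidefinite $2 \times 2$
matrix~$(b_{ij})$. The third is an invariant
polynomial~$F = \sum_{j=0}^d \langle F_j, S_j^n\rangle$, where
the~$F_j$ are positive semidefinite and the~$S_j^n$ are the symmetrized
matrices of~\cite{BV}, of order~$d - j + 1$. One
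minimizes~$1 + G(1) + b_{11} + F(1, 1, 1)$ subject to
\begin{align}
&G(x) + 2b_{12} + b_{22} + 3F(x, x, 1) \leq -1
\quad\text{for~$x \in [-1, c]$},\label{eq:bv1}\\
&{-b_{22}} - F \in M_d(\bh),\label{eq:bv2}
\end{align}
where~$\bh$ describes~$\Delta_3$. Call the optimal
value~$\vartheta_d(\bh)$.

\begin{corollary}
If the problem with~$\bh = \bg$ has, in some degree, a feasible
solution of value~$\vartheta$, then
\[
\vartheta_d(\bs) \leq \vartheta + O(d^{-2})\qquad\text{and}\qquad
\vartheta_d(\bt) \leq \vartheta + O(d^{-6}).
\]
\end{corollary}

\begin{proof}
The polynomial~$(1 + x)^N$ has nonnegative Gegenbauer coefficients, and
its constant coefficient is its mean with respect to a measure of full
support on~$[-1, 1]$. For large~$N$ this mean
exceeds~$(1 + c)^N + 1$. Subtracting it gives a nonnegative
combination~$G_0$ of~$P_1^n$, \dots,~$P_N^n$ with~$G_0 \leq -1$
on~$[-1, c]$. By the addition formula for Gegenbauer
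polynomials,~$F' = \sum_i G_0(u_i)$ has the form required of~$F$.

Let~$\bh$ be~$\bs$ or~$\bt$. Putinar's theorem
gives~$-F' - 1 \in M(\bh)$. Suppose the given solution
satisfies~$-b_{22} - F + \eps \in M_d(\bh)$ with~$d$ large. Replace~$F$
by~$F + \eps F'$ and~$G$ by~$G + 3\eps G_0(1)G_0$.
Then~\eqref{eq:bv1} and~\eqref{eq:bv2} hold, and the objective grows
by~$O(\eps)$. Now apply Theorems~\ref{thm:all} and~\ref{thm:three}(ii).
\end{proof}

Our lower bounds concern certificates for a given polynomial. They do
not show that the optimal values~$\vartheta_d$ differ by these orders,
since the program may choose another~$F$. Nor have we compared~$\bs$
and~$\bt$ numerically at the degrees used in practice.

Exact certificates can always be preserved by keeping~$\bg$ and
averaging, which leaves one multiplier for each orbit of constraints
(see e.g.\ Polak~\cite{Po}). That multiplier is invariant only under
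the stabilizer of its constraint, so its blocks are larger.
Theorems~\ref{thm:three} and~\ref{thm:four} show that no finite list of
invariant constraints gives the smaller blocks while keeping all exact
certificates.


\end{document}
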